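# Worst-Case Limits of Self-Adaptive Projective Methods for the Split Feasibility Problem, with Applications to Inertial Methods and Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much linesearches and self-adaptive parameters can improve the worst-case error of an iteration of a given form. The results hold on problem classes closed under dilations, direct sums and ultraproducts. Examples are the consistent split feasibility problems in Hilbert spaces with given bounds on the operator norm and regularity constant, and smooth convex minimization.

Over a finite horizon, every way of choosing the parameters is matched in expectation, with arbitrarily small loss, by a random schedule that does not look at the problem. A bounded rule that is continuous in the inner products of the computed vectors is matched by a deterministic schedule. If the rule is also time-invariant and scale-invariant, with scalar memory in a compact convex set, then on some problem and from some initial state it is no faster than the best worst-case rate of constant parameters. In particular, no rule of this last kind accelerates the heavy-ball method from all initial states. For linear deblurring, a slow orbit exists on the given blur matrix itself.

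2020 *Mathematics Subject Classification.* 47H10; 65K05; 90C25; 90C60

*Keywords.* split feasibility problem, self-adaptive stepsize, linesearch, worst-case complexity, fixed point theorem

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and nonempty closed convex sets $C\subset H_1$, $Q\subset H_2$. The split feasibility problem (SFP) of Censor and Elfving [8] asks for a point

$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1}$$

Write

$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad F=\nabla f=A^*(I-P_Q)A. \tag{2}$$

Byrne's CQ algorithm [7] is

$$x_{k+1}=P_C(x_k-\alpha_kF(x_k)) \tag{3}$$

with a constant stepsize. Many later methods compute their parameters from the iterates. López et al. [22] take $\alpha_k$ proportional to $f(x_k)/\|F(x_k)\|^2$. Dong et al. [10] combine a linesearch with a self-adaptive correction.

**Algorithm 1.** *Fix $\sigma>0$, $\rho,\mu\in(0,1)$ and $\gamma\in(0,2)$. Let $\alpha_k$ be the largest of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which*

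$$y_k=P_C(x_k-\alpha_kF(x_k))\quad\text{satisfies}\quad\alpha_k\|F(x_k)-F(y_k)\|\le\mu\|x_k-y_k\|. \tag{4}$$

*Put $d_k=x_k-y_k-\alpha_k(F(x_k)-F(y_k))$ and*

$$x_{k+1}=x_k-t_kd_k,\qquad t_k=\gamma\,\frac{\langle x_k-y_k,d_k\rangle+\alpha_k\|(I-P_Q)Ay_k\|^2}{\|d_k\|^2}. \tag{5}$$

Kesornprom, Pholasa and Cholamjiak [19] apply the correction at $y_k$. Their relaxation parameter cancels from the update, which leaves the following method.

**Algorithm 2.** *Take $\mu\in(0,\frac12)$, compute $\alpha_k,y_k,d_k$ as above, and put*

$$x_{k+1}=y_k-t_kd_k,\qquad t_k=\frac{\alpha_k\|(I-P_Q)Ay_k\|^2}{\|d_k\|^2}. \tag{6}$$

They prove weak convergence and report large gains in signal recovery and motion deblurring. Their method adapts in two ways: $t_k$ is given by a continuous formula, while $\alpha_k$ is decided by a test. We ask what each of these devices can achieve, over all possible formulas and tests.

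The lower bounds closest to ours concern either individual rules or constant parameters. Exact linesearch has the same worst-case rate as the best constant stepsize; see Akaike [2] and de Klerk et al. [9], and Forsythe [14] for the $s$-step method. Li and Sun [21] give slow orbits of the Barzilai–Borwein method [6]. Arjevani et al. [5] treat methods with constant coefficients. Goujaud et al. [16] prove that no constant parameters accelerate Polyak's heavy-ball method [24] on smooth strongly convex functions.

Varying parameters can help, however. Schedules fixed in advance accelerate gradient descent on quadratics [28] and on smooth convex functions [3]. Random steps give full acceleration on separable functions [4], and a recent adaptive rule improves on the exponent of [3]; see [1]. In particular algorithms, searches have been replaced by fixed coefficients [11] or by randomization [26].

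In this paper we compare all rules at once. Fix the form of the iteration and an admissible class of problems, as defined in Section 2. Then the two entries in each row below have the same optimal worst-case performance.

| Choice that may look at the problem | Choice that depends only on the class | Result |
|---|---|---|
| arbitrary | random schedule | Theorem 1 |
| bounded, with $n$ continuous branches | random schedule with $n$ values | Theorem 2 |
| bounded and continuous | deterministic schedule | Theorem 2 |
| continuous, time- and scale-invariant, with values in a compact convex set | constant parameters | Theorem 3 |

The first three rows concern the error after $N$ steps, in expectation for random schedules. The last concerns the linear rate from the worst initial state, including the initial memory of the rule. Sections 5 and 6 give applications. They also show that the test (4) can break the barrier in the last row.

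The proofs rest on one observation: a mixture of problems is again a single problem, namely their direct sum. The resulting convexity of Gram data is familiar from performance estimation [12, 25]. Our minimax argument follows the pattern of Yao's principle [27] and of the theorem of Greenbaum and Gurvits [17] on matrix polynomials. The perturbation used in Theorem 3 comes from Perron–Frobenius theory [20].

## 2. Preliminaries and lemmas

We first fix the terminology.

(1) A *problem* $P$ consists of two Hilbert spaces $H_1,H_2$ and finitely many Lipschitz maps between them, all vanishing at $0$. For a consistent SFP, we translate a solution to the origin and take the maps $A,A^*,P_C,P_Q$. For smooth minimization, we translate a minimizer to the origin, assume $f(0)=0$, and take the single map $\nabla f$.

(2) For $s>0$, the *dilation* $P^s$ replaces each map $G$ by $x\mapsto sG(x/s)$. The *direct sum* $P\oplus P'$ acts componentwise. The *ultraproduct* of a sequence $(P_j)$ along a free ultrafilter $\mathcal U$ acts termwise on bounded sequences. Modulo null vectors, these form Hilbert spaces under $\lim_{\mathcal U}\langle x_j,y_j\rangle$; see [18].

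(3) A class $\mathcal K$ of problems of the same kind is *admissible* if its maps have a common Lipschitz constant, it contains a problem with $H_1\neq\{0\}$, and it is closed under these three operations.

(4) A *state* is a tuple $z=(z^1,\dots,z^m)\in H_1^m$, with $\|z\|^2=\sum_i\|z^i\|^2$. An *expression* is a finite formula built from $z^1,\dots,z^m$ by real linear combinations and the maps of the problem. Its *shape* is the formula with the coefficients left unspecified.

(5) The *profile* of $(P,z)$ is the family

$$\tau(P,z)=\big(\langle u(P,z),v(P,z)\rangle\big)_{u,v}, \tag{7}$$

indexed by all pairs of expressions with values in the same space. We give such families the product topology and put

$$X=\{\tau(P,z):P\in\mathcal K,\ \|z\|=1\}. \tag{8}$$

(6) The *error* $e(x)$ is a fixed one of the following: $\|x\|^2$, the residual $\|(I-P_C)x\|^2+\|(I-P_Q)Ax\|^2$, or $f(x)=\int_0^1\langle\nabla f(sx),x\rangle\,ds$.

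We use Tietze's theorem in the following form. A continuous map from a closed subset of a metric space into a compact convex subset of $\mathbb R^q$ has a continuous extension with values in the same set.

**Lemma 1.** [13, 15] *Let $Y$ be a nonempty compact convex subset of a locally convex Hausdorff space. A set-valued map from $Y$ to $Y$ with closed graph and nonempty convex values has a fixed point.*

**Lemma 2.** *Let $0\le\ell<L$, and let $\Sigma\subset(0,\infty)$ be finite and nonempty. The following classes are admissible:*

1. *$\mathcal S(\ell,L)$, the SFPs with $\|A\|^2\le L$ and $\|(I-P_Q)Ax\|^2\ge\ell\|x\|^2$ for all $x\in C$;*
2. *$\mathcal S_0(\ell,L)$, the SFPs with $\|A\|^2\le L$, $C=H_1$ and $\ell$-strongly convex $f$;*
3. *$\mathcal L(\Sigma)$, the SFPs with $C=H_1$, $Q=\{0\}$ and $\prod_{\lambda\in\Sigma}(A^*A-\lambda I)=0$;*
4. *$\mathcal F(\ell,L)$, the minimization problems with $\ell$-strongly convex $f$ and $L$-Lipschitz gradient.*

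*Proof.* A dilation replaces $(C,Q)$ by $(sC,sQ)$, and a direct sum replaces these sets by products.

In an ultraproduct, let $C$ consist of the classes $[x_j]$ with $x_j\in C_j$. This set is convex. It is closed because it is the fixed point set of the nonexpansive map $[x_j]\mapsto[P_{C_j}x_j]$. The variational inequality of the projection passes to the limit, so this map is $P_C$. The same holds for $Q$, and the termwise adjoint is the adjoint. The conditions in (1)–(3) are preserved by all three operations, with strong convexity written as strong monotonicity of $F$.

For (4), use the functions $s^2f(x/s)$, $f(x)+f'(x')$ and $\lim_{\mathcal U}f_j(x_j)$. In each case the resulting map $G$ satisfies

$$\tfrac\ell2\|y-x\|^2\le f(y)-f(x)-\langle G(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .$$

These inequalities say that $G=\nabla f$ and that $f$ belongs to the class. □

From now on $\mathcal K$ is admissible, and $\kappa=L/\ell$ when $\ell>0$.

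**Lemma 3.** *Profiles of problems in $\mathcal K$ form a convex cone, and $X$ is convex, compact and metrizable. For expressions of fixed shapes, $\tau(u,v)$ is jointly continuous in $\tau\in X$ and the coefficients of $u,v$.*

*Proof.* Induction on the length of an expression gives

$$\tau(P^s,sz)=s^2\tau(P,z),\qquad\tau(P\oplus P',z\oplus z')=\tau(P,z)+\tau(P',z'). \tag{9}$$

This proves the convexity statements.

Let $u,u'$ have the same shape and coefficients that differ by at most $\delta$. A second induction gives

$$\|u(P,z)\|\le c\|z\|,\qquad\|u(P,z)-u'(P,z)\|\le c\delta\|z\|,$$

where $c$ depends only on the shape, a bound on the coefficients, and the common Lipschitz constant. Joint continuity follows. These estimates also show that the countably many expressions with rational coefficients determine the topology of $X$. Hence $X$ is metrizable.

Finally, let $\tau_j=\tau(P_j,z_j)\in X$. The state $[z_j]$ in the ultraproduct has norm one and profile $\lim_{\mathcal U}\tau_j$. Thus every sequence in $X$ has a cluster point in $X$. □

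## 3. Methods with arbitrary and piecewise continuous rules

In this section $m=1$. Fix a horizon $N$ and a nonempty parameter set $\Theta\subset\mathbb R^q$. A *schedule* is an element $\theta=(\theta_1,\dots,\theta_N)$ of $\Theta^N$.

**Algorithm 3.** *Start from $x_1$. For $k=1,\dots,N$, let $x_{k+1}$ be an expression in $x_1$ of prescribed shape, whose coefficients are continuous functions of $\theta_1,\dots,\theta_k$.*

Algorithms 1 and 2 have this form with $\theta_k=(\alpha_k,t_k)$. Extragradient and inertial methods have it too. Since we count only accepted steps, all trial steps of a linesearch are free.

For $\|x_1\|=1$, the error $e(x_{N+1})$ is a function $J(\tau,\theta)\ge0$ of the initial profile and the schedule. It is affine in $\tau$, and it is jointly continuous by Lemma 3. Define

$$v^{(n)}=\inf_{\theta^1,\dots,\theta^n}\ \min_p\ \max_{\tau\in X}\ \sum_{i=1}^np_iJ(\tau,\theta^i),\qquad v^{(\infty)}=\inf_nv^{(n)}, \tag{10}$$

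where $p$ ranges over probability vectors. Thus $v^{(n)}$ is the optimal worst-case expected error of a random schedule with at most $n$ values. In particular, $v^{(1)}$ is the optimal worst-case error of a deterministic schedule.

**Lemma 4.** *For any schedules $\theta^1,\dots,\theta^n$, the set of $\tau\in X$ with $J(\tau,\theta^i)\ge v^{(n)}$ for all $i$ is nonempty, compact and convex.*

*Proof.* Compactness and convexity are immediate. The set $\{(J(\tau,\theta^i))_{i\le n}:\tau\in X\}\subset\mathbb R^n$ is compact and convex. The minimax theorem therefore gives

$$\max_\tau\min_iJ(\tau,\theta^i)=\min_p\max_\tau\sum_ip_iJ(\tau,\theta^i)\ge v^{(n)}.\qquad\square$$

**Theorem 1.** *There are a problem in $\mathcal K$ and a starting point of norm one on which every schedule gives $e(x_{N+1})\ge v^{(\infty)}$.*

*Consequently, suppose that some way of choosing the parameters guarantees $e(x_{N+1})\le c\|x_1\|^2$ on $\mathcal K$. It may depend on the problem in any manner. Then for each $\varepsilon>0$ there is a finitely supported random schedule, independent of the problem and of $x_1$, such that*

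$$\mathbb E\,e(x_{N+1})\le(c+\varepsilon)\|x_1\|^2\quad\text{on }\mathcal K. \tag{11}$$

*Proof.* By Lemma 4, the closed sets $\{\tau\in X:J(\tau,\theta)\ge v^{(\infty)}\}$, $\theta\in\Theta^N$, have the finite intersection property. Since $X$ is compact, they have a common point. This proves the first assertion.

On the corresponding problem, any way of choosing the parameters produces some schedule. Hence $c\ge v^{(\infty)}$. Now (10) gives (11) for $\|x_1\|=1$, and dilation gives it in general. □

The bound $v^{(\infty)}$ is sharp, since one can try all values of a random schedule and keep the best.

Now let $\Theta$ be compact and convex. A *rule* is a family of maps $\pi_k:X\times\Theta^{k-1}\to\Theta$. On a problem with initial profile $\tau$, it generates

$$\theta_k=\pi_k(\tau,\theta_1,\dots,\theta_{k-1}). \tag{12}$$

A rule may thus use the iteration number and the inner products of all vectors computed so far, including trial vectors.

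The rule is *continuous* if the map $\pi(\tau,\theta)=(\pi_k(\tau,\theta_1,\dots,\theta_{k-1}))_{k\le N}$ is continuous on $\{J>0\}$. It has *$n$ continuous branches* if there are $n$ continuous rules such that, for each $\tau$, it generates the same schedule as one of them. The choice of branch is unrestricted.

**Remark 1.** Algorithm 2 has finitely many continuous branches on $\mathcal S(\ell,L)$ when $\ell>0$. The test (4) succeeds as soon as $\alpha_kL\le\mu$, so only finitely many sequences $(\alpha_k)_{k\le N}$ occur. Take one branch for each sequence, and replace the denominator in (6) by

$$\max\{\|d_k\|^2,(1-\mu)^2\|x_k-y_k\|^2\}.$$

This changes nothing when (4) holds. The new denominator vanishes only if $x_k=y_k$. Then $x_k$ is a solution, so $x_k=0$ and $J=0$. The quotient is invariant under dilation, so it is bounded by the compactness of $X$. If $\sigma L\le\mu$, there is a single branch.

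**Theorem 2.** *Let $\Theta$ be compact and convex. For every rule with $n$ continuous branches, there are a problem in $\mathcal K$ and a starting point of norm one on which*

$$e(x_{N+1})\ge v^{(n)}. \tag{13}$$

*Some rule with $n$ continuous branches has worst-case error exactly $v^{(n)}$. In particular, no continuous rule has a smaller worst-case error than the best deterministic schedule.*

*Proof.* For (13) we may assume $v^{(n)}>0$. Let $\pi^1,\dots,\pi^n$ be the branches, write $\vartheta=(\theta^1,\dots,\theta^n)$, and put

$$E=\{(\tau,\vartheta)\in X\times(\Theta^N)^n:\ J(\tau,\theta^i)\ge v^{(n)}\text{ for all }i\}.$$

This set is closed. Its sections $E_\vartheta\subset X$ are nonempty and convex by Lemma 4. The map $(\tau,\vartheta)\mapsto(\pi^i(\tau,\theta^i))_{i\le n}$ is continuous on $E$. Extend it to a continuous map $\Pi:X\times(\Theta^N)^n\to(\Theta^N)^n$.

By Lemmas 1 and 3, the set-valued map

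$$(\tau,\vartheta)\mapsto E_\vartheta\times\{\Pi(\tau,\vartheta)\}$$

has a fixed point $(\tau,\vartheta)$. This point lies in $E$, and hence $\theta^i=\pi^i(\tau,\theta^i)$ for every $i$. By induction on $k$ in (12), branch $i$ generates exactly $\theta^i$ on a problem with profile $\tau$. Every branch therefore has error at least $v^{(n)}$ there, which proves (13).

The infimum in (10) is attained by compactness. Use the $n$ optimal schedules as constant branches and select one with the least error. A minimum is at most an average, so this rule has worst-case error at most $v^{(n)}$. □

**Remark 2.** Consider gradient descent on $\mathcal F(0,L)$ with $e=f$. The preprint [1] constructs, for each horizon, an adaptive rule with nonnegative stepsizes and error $O(L\|x_1\|^2N^{-51/40})$. It also notes that known lower bounds exclude this rate for deterministic nonnegative schedules.

Granting these statements, which we do not use elsewhere, we obtain two consequences. By Theorem 1, random stepsizes drawn in advance attain this rate in expectation on all smooth convex functions, without the separability assumed in [4]. By Theorem 2, no bounded continuous rule with nonnegative stepsizes attains it.

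## 4. Methods with time-invariant rules

Most self-adaptive methods use the same formula at every iteration. For these the restriction is stronger.

Let $\Theta\subset\mathbb R^q$ be compact and convex. Let $\Phi_\theta$ be an $m$-tuple of $H_1$-valued expressions of fixed shapes, with coefficients continuous in $\theta\in\Theta$.

**Algorithm 4.** *Let $\pi:X\times\Theta\to\Theta$ be continuous. Given $z_1\in H_1^m$ and $\theta_0\in\Theta$, define, as long as $z_k\ne0$,*

$$\theta_k=\pi\Big(\frac{\tau(P,z_k)}{\|z_k\|^2},\theta_{k-1}\Big),\qquad z_{k+1}=\Phi_{\theta_k}(z_k). \tag{14}$$

The normalization expresses scale invariance; it cancels in every quotient of inner products. Coordinates of $\theta$ that do not enter $\Phi_\theta$ can serve as scalar memory. By Remark 1, Algorithm 2 has this form on $\mathcal S(\ell,L)$ when $\ell>0$ and $\sigma L\le\mu$.

Substitution of $\Phi_\theta$ into expressions defines a linear map $U_\theta$ with

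$$U_\theta\,\tau(P,z)=\tau(P,\Phi_\theta(z)).$$

Let $a_k(\tau,\theta)=\|\Phi_\theta^k(z)\|^2$, where $\tau=\tau(P,z)$. This is linear in $\tau$, and $a_k(U_\theta\tau,\theta)=a_{k+1}(\tau,\theta)$. Both $U_\theta\tau$ and $a_k$ are continuous on $X\times\Theta$.

The numbers $M_k(\theta)=\max_{\tau\in X}a_k(\tau,\theta)$ are submultiplicative in $k$. We can therefore define the worst-case rate of a constant parameter, and the best such rate, by

$$r(\theta)=\lim_{k\to\infty}M_k(\theta)^{1/(2k)},\qquad r_*=\inf_{\theta\in\Theta}r(\theta). \tag{15}$$

**Lemma 5.** *For each $\theta\in\Theta$ there is $\omega\in X$ with $a_k(\omega,\theta)\ge r(\theta)^{2k}$ for all $k\ge0$.*

*Proof.* Otherwise the open sets $\{\tau:a_k(\tau,\theta)<s^{2k}\}$, with $k\ge1$ and $0<s<r(\theta)$, cover $X$. A finite subcover gives $K$ and $s<r(\theta)$ such that every state of every problem satisfies $\|\Phi_\theta^k(z)\|\le s^k\|z\|$ for some $1\le k\le K$.

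Split an orbit of length $j$ into such blocks and a remainder shorter than $K$. This gives $M_j(\theta)\le cs^{2j}$ with $c$ independent of $j$, contrary to $s<r(\theta)$. □

**Theorem 3.** *Assume $r_*>0$. For every rule $\pi$ in Algorithm 4, there are $P\in\mathcal K$, a state $z_1\ne0$, a parameter $\theta_0\in\Theta$ and a number $r\ge r_*$ such that*

$$\theta_k=\theta_0,\qquad\tau(P,z_{k+1})=r^{2k}\tau(P,z_1)\qquad(k\ge1). \tag{16}$$

*In particular, $\|z_{k+1}\|=r^k\|z_1\|$ for all $k$.*

*Proof.* Put

$$W(\theta)=\{\omega\in X:a_k(\omega,\theta)\ge r_*^{2k}\text{ for all }k\ge0\}.$$

The map $W$ has closed graph and convex values, which are nonempty by Lemma 5. For $\varepsilon>0$, consider

$$(\tau,\theta)\mapsto\Big\{\Big(\frac{U_\theta\tau+\varepsilon\omega}{a_1(\tau,\theta)+\varepsilon},\ \pi(\tau,\theta)\Big):\omega\in W(\theta)\Big\}. \tag{17}$$

By Lemma 3, this maps $X\times\Theta$ into itself. Its values are nonempty and convex, and its graph is closed by compactness. Lemma 1 gives $\tau,\theta$ and $\omega\in W(\theta)$ with

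$$R\tau=U_\theta\tau+\varepsilon\omega,\qquad\theta=\pi(\tau,\theta),\qquad R=a_1(\tau,\theta)+\varepsilon. \tag{18}$$

Apply $a_k(\cdot,\theta)$ to the first equation and divide by $R^{k+1}$:

$$\frac{a_k(\tau,\theta)}{R^k}-\frac{a_{k+1}(\tau,\theta)}{R^{k+1}}=\frac{\varepsilon\,a_k(\omega,\theta)}{R^{k+1}}\ge\frac\varepsilon R\Big(\frac{r_*^2}R\Big)^k.$$

The partial sums of the left side are at most $a_0(\tau,\theta)=1$. Hence the geometric series on the right converges, and $R>r_*^2$.

Let $\varepsilon\to0$ along a sequence on which $(\tau,\theta)$ converges. The limit satisfies

$$U_\theta\tau=r^2\tau,\qquad\theta=\pi(\tau,\theta),\qquad r^2=a_1(\tau,\theta)\ge r_*^2. \tag{19}$$

Choose $(P,z_1)$ with profile $\tau$ and put $\theta_0=\theta$. By (19), one step of (14) reproduces both the normalized profile and the parameter. Induction gives (16). □

**Remark 3.** It is enough that $\pi$ be continuous on the closed set of pairs $(\tau,\theta)$ with $U_\theta\tau=r^2\tau$ for some $r\ge r_*$. Indeed, extend $\pi$ from this set and note that the pair in (19) belongs to it. Thus denominators may vanish elsewhere.

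Constant rules are continuous, so the bound $r_*$ cannot be increased. If $\pi$ does not use its second argument, then $\theta_0$ plays no role.

## 5. Application to inertial methods

We now consider heavy-ball inertia on $\mathcal S_0(\ell,L)$:

$$x_{k+1}=x_k-\alpha_kF(x_k)+\beta_k(x_k-x_{k-1}). \tag{20}$$

The state is $z_k=(x_k,x_{k-1})$, and $(\alpha_k,\beta_k)$ are the first two coordinates of $\theta_k$.

The next lemma is the theorem of Goujaud et al. [16] in a form suited to the SFP, with a less precise constant. Its proof uses their cycles on roots of unity.

**Lemma 6.** *If $\kappa>18$, then $r(\alpha,\beta)\ge(\kappa-18)/(\kappa+18)$ for all $\alpha,\beta\in\mathbb R$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For a closed convex set $D\ni0$, take

$$Ax=(\sqrt\ell\,x,\sqrt{L-\ell}\,x),\qquad Q=\{0\}\times\sqrt{L-\ell}\,D.$$

This problem belongs to $\mathcal S_0(\ell,L)$, and

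$$F(x)=\ell x+(L-\ell)(x-P_Dx). \tag{21}$$

We may assume $r=r(\alpha,\beta)<1$. The choices $D=\mathbb C$ and $D=\{0\}$ show that, for $\lambda=\ell$ and $\lambda=L$, both roots of

$$\chi_\lambda(\zeta)=\zeta^2-(1+\beta-\alpha\lambda)\zeta+\beta$$

have modulus at most $r$. Hence $|\beta|<1$ and $\chi_L(\pm1)>0$. With $b=\alpha L$, this means $0<b<2(1+\beta)$.

We claim that $b<18(1-\beta)$. Suppose not. The numbers $u_K=2(1+\beta)\sin^2(\pi/K)$ tend to zero and satisfy $u_2>b$ and $u_{K-1}\le2u_K$ for $K\ge3$. So there is $K\ge3$ with $b/3\le u_K\le2b/3$. Put $\phi=2\pi/K$, $\omega=e^{i\phi}$ and

$$g=\frac{1-\omega+\beta(1-\bar\omega)}\alpha=\frac{u_K-i(1-\beta)\sin\phi}\alpha,\qquad\nu=\frac{g-\ell}{L-\ell},\qquad p=1-\nu .$$

Since $u_K-\alpha\ell\ge b/6$ and $b-u_K\ge b/3$, we obtain

$$|\arg(\nu/p)|\le(1-\beta)\phi\Big(\frac6b+\frac3b\Big)\le\frac\phi2 .$$

Let $D$ be the regular polygon with vertices $p\omega^j$. The last inequality says that $\nu$ is normal to $D$ at $p$. Thus $P_D\omega^k=p\omega^k$, and (21) gives $F(\omega^k)=g\omega^k$. By the definition of $g$, the sequence $x_k=\omega^k$ satisfies (20). This contradicts $r<1$ and proves the claim.

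For the roots $\zeta_1,\zeta_2$ of $\chi_\ell$, it follows that

$$\frac\kappa{18}<\frac{1-\beta}{\alpha\ell}=\frac{1-\zeta_1\zeta_2}{(1-\zeta_1)(1-\zeta_2)}=\frac12\sum_{j=1}^2\frac{1+\zeta_j}{1-\zeta_j}\le\frac{1+r}{1-r}.$$

Solving for $r$ proves the lemma. □

**Theorem 4.** *Let $\kappa>18$, and let the parameters in (20) be chosen by any rule as in Algorithm 4. Then there are a problem in $\mathcal S_0(\ell,L)$, nonzero points $x_0,x_1$ and an initial parameter $\theta_0$ such that*

$$\|x_{k+1}\|=r^k\|x_1\|,\qquad f(x_{k+1})=r^{2k}f(x_1)\qquad(k\ge1),\qquad r\ge\frac{\kappa-18}{\kappa+18}. \tag{22}$$

*Proof.* Combine Theorem 3 with Lemma 6. Comparing the second components of $z_2$ and $z_1$ in (16) gives $\|x_1\|=r\|x_0\|$. Since $z_1\ne0$, neither point vanishes. □

So on some orbit every such rule needs at least a constant multiple of $\kappa\log(1/\varepsilon)$ iterations, even if it knows $\ell$ and $L$. This includes nonlinear conjugate gradient formulas whose coefficients are safeguarded so as to satisfy the hypotheses of Algorithm 4.

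Nesterov's method, which evaluates $F$ at the extrapolated point, needs only $O(\sqrt\kappa\log(1/\varepsilon))$ iterations to reduce $f$ by the factor $\varepsilon$ on the same class [23]. It does so with constant parameters.

## 6. Application to image restoration

In the deblurring model of [19], $C$ is the box of pixel values in $[0,255]$ and $Q$ is the blurred image. Suppose the data are exact and the true image lies in the interior of the box. When Algorithms 1 and 2 start close enough to that image, the projection onto $C$ is never active.

After translation, we are left with the linear problem $C=H_1$, $Q=\{0\}$. All statements in this section concern that problem.

The problem supplied by Theorem 3 may be infinite-dimensional. In the linear case the given matrix can be used instead.

**Theorem 5.** *Let $A\ne0$ be a matrix, and let $\Sigma$ be the set of positive eigenvalues of $A^*A$. Suppose each has multiplicity at least $m$. Then, for $\mathcal K=\mathcal L(\Sigma)$, the problem in Theorem 3 can be taken to be $Ax=0$ on $(\ker A)^\perp$.*

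*In particular, let $m=1$ and $\Phi_\theta(x)=p_\theta(A^*A)x$, where $p_\theta(0)=1$ and $\deg p_\theta\le s<|\Sigma|$. Then every rule in Algorithm 4 has, on this matrix, a nonzero orbit with $\|x_{k+1}\|=r^k\|x_1\|$ and*

$$r\ge\min_{\deg p\le s,\ p(0)=1}\ \max_{\lambda\in\Sigma}|p(\lambda)|. \tag{23}$$

*Proof.* On $\mathcal L(\Sigma)$, every expression has the form $\sum_ip_i(A^*A)z^i$ or $A\sum_ip_i(A^*A)z^i$ with polynomials $p_i$. The profile therefore depends only on the Gram matrices

$$\big(\langle E_\lambda z^i,E_\lambda z^j\rangle\big)_{i,j\le m},\qquad\lambda\in\Sigma,$$

where $E_\lambda$ is the projection onto the eigenspace. Each of these matrices can be realized in any space of dimension at least $m$. So every profile in $X$ occurs for the given $A$.

For the second assertion, $r(\theta)=\max_{\lambda\in\Sigma}|p_\theta(\lambda)|$, and the minimum in (23) is positive because $s<|\Sigma|$. □

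A horizontal motion blur acts in the same way on each row of the image. The multiplicity condition therefore holds as soon as the image has $m$ rows.

**Remark 4.** Let $\Sigma$ consist of the $s+1$ Chebyshev extremal points of $[\ell,L]$, and put $u_0=(\kappa+1)/(\kappa-1)$. With $T_s$ the Chebyshev polynomial, the right side of (23) is

$$\frac1{T_s(u_0)}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{s^2}. \tag{24}$$

Here we used $\cosh(st)\le(\cosh t)^{s^2}$.

The case $s=1$ covers exact linesearch, the stepsize of [22] with constant relaxation, and the Barzilai–Borwein rule. For the last, store the next stepsize in $\theta$. The case $s=2$ covers Algorithms 1 and 2 when $\sigma L\le\mu$. Rescaling $A$ enforces this inequality without changing $\kappa$. Hence, for any fixed tuning, these algorithms need at least order $\kappa\log(1/\varepsilon)$ iterations in the worst case.

**Remark 5.** The convexity of $\Theta$ cannot be dropped from Theorem 3. Let $\Theta$ be the unit circle, let $\pi$ be rotation through one $n$-th of a turn, and in (3) assign to $e^{i\varphi}$ the stepsize

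$$\alpha=\frac2{L+\ell-(L-\ell)\cos\varphi}.$$

As in Young's method [28], $n$ consecutive steps multiply the component with eigenvalue $\lambda\in[\ell,L]$ by

$$\frac{T_n(u)-\cos n\varphi}{T_n(u_0)-\cos n\varphi},\qquad u=\frac{L+\ell-2\lambda}{L-\ell}.$$

For $n=\lceil2\sqrt\kappa\rceil$ we have $T_n(u_0)\ge e^4/2$. The error is then at least halved every $n$ steps, from every initial state.

For Algorithm 2 we can go beyond the worst starting point. On the linear problem it reads

$$y_k=(I-\alpha_kA^*A)x_k,\qquad x_{k+1}=(I-h_kA^*A)y_k,\qquad h_k=\frac{\|Ay_k\|^2}{\|A^*Ay_k\|^2}. \tag{25}$$

The next proof shows that the monotonicity argument of Akaike and Forsythe [2, 14] survives the intermediate CQ step.

**Theorem 6.** *Let $A$ be a bounded operator with $\|A\|^2\le L$. Assume $\sigma L\le\mu$ and $Ax_2\ne0$. Then (25) never terminates, and*

$$h_k\le\bar h:=Lh_1^2\,\frac{\|Ax_1\|^2}{\|Ax_2\|^2}\qquad(k\ge1). \tag{26}$$

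*If $0<\lambda<1/\bar h$ and $E$ is the spectral projection of $A^*A$ for $(0,\lambda]$, then*

$$\|Ex_{k+1}\|\ge(1-\sigma\lambda)^k(1-\bar h\lambda)^k\|Ex_1\|. \tag{27}$$

*Proof.* Here $\alpha_k=\sigma$. Put $w_k=Ax_k$, $K=AA^*$ and $B=I-\sigma K$. The operator $B$ is invertible, so $h_k$ is defined whenever $w_k\ne0$. By (25),

$$w_{k+1}=(I-h_kK)Bw_k,\qquad\langle w_{k+1},Bw_k\rangle=0. \tag{28}$$

Suppose $w_{k+1}\ne0$. Since $B$ and $K$ commute and are self-adjoint, (28) gives

$$\langle w_{k+2},w_k\rangle=-h_{k+1}\langle w_{k+1},KBw_k\rangle=\frac{h_{k+1}}{h_k}\|w_{k+1}\|^2 .$$

Thus $w_{k+2}\ne0$. By the Cauchy–Schwarz inequality, the sequence $\eta_k=\|w_{k+1}\|/(h_k\|w_k\|)$ is nondecreasing. The orthogonality in (28) also gives

$$\|w_{k+1}\|^2\le h_k^2\|KBw_k\|^2\le Lh_k^2\langle KBw_k,Bw_k\rangle=Lh_k\|Bw_k\|^2\le Lh_k\|w_k\|^2 .$$

Hence $h_k\le L/\eta_k^2\le L/\eta_1^2$, which is (26). Since $\bar h\ge h_1\ge1/L>\sigma$, the spectral theorem yields (27). □

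So, when the linesearch is inactive, the first iteration bounds all later steps. An active linesearch can behave very differently.

**Theorem 7.** *Let $A=\operatorname{diag}(\sqrt\ell,1)$ with $0<\ell<\frac13$, and take $\sigma=\frac14$, $\rho=\frac12$. There is $\mu\in(\frac18,\frac14)$ for which Algorithm 2 terminates or converges superlinearly from every starting point, with $\alpha_k\in\{\frac18,\frac14\}$. In contrast, every constant pair $(\alpha,h)\in[\frac18,\frac14]\times[0,\infty)$ in (25) has worst-case rate at least $1-3\ell$.*

*Proof.* If one coordinate of $x_k$ vanishes, the method terminates within one step. Otherwise put $\xi_k=|(Ax_k)_2/(Ax_k)_1|$. The test (4) becomes $\alpha_k\psi(\xi_k)\le\mu$, where

$$\psi(\xi)=\Big(\frac{\ell^3+\xi^2}{\ell+\xi^2}\Big)^{1/2}.$$

This function is strictly increasing, with $\psi<1$ and $\psi(1)^2=1-\ell+\ell^2\ge\frac34$.

Let $b(\alpha)=(1-\alpha)/(1-\alpha\ell)$, $b_1=b(\frac14)$ and $b_2=b(\frac18)$, so that $b_1<b_2<1$. Set

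$$\xi_*=(b_1b_2)^{-1/4}>1,\qquad\mu=\tfrac14\psi(\xi_*)\in(\tfrac18,\tfrac14),\qquad c=\sqrt{b_2/b_1}>1 .$$

Then $\alpha_k=\frac14$ if $\xi_k\le\xi_*$, and $\alpha_k=\frac18$ otherwise. The vector $Ax_{k+1}$ is nonzero and orthogonal to $Ay_k$, so $\xi_{k+1}=1/(b(\alpha_k)\xi_k)$. Therefore

$$\frac{\xi_{k+1}}{\xi_*}=\begin{cases}c\,\xi_*/\xi_k,&\xi_k\le\xi_*,\\[2pt]c^{-1}\xi_*/\xi_k,&\xi_k>\xi_*.\end{cases} \tag{29}$$

In both cases $|\log(\xi_k/\xi_*)|$ increases by $\log c$. Hence the smaller coordinate of $y_k$ is $O(c^{-k})\|y_k\|$.

The point $x_{k+1}$ is the projection of $y_k$ onto $(A^*Ay_k)^\perp$. Since $\|A^*Ay_k\|\ge\ell\|y_k\|$ and $\|y_k\|\le\|x_k\|$, we get

$$\|x_{k+1}\|=\frac{(1-\ell)\,|(y_k)_1(y_k)_2|}{\|A^*Ay_k\|}=O(c^{-k})\|x_k\| .$$

Finally, a constant pair with rate below one satisfies $(1-\alpha)|1-h|<1$, so $h<\frac73$. Its factor on the first coordinate is then $(1-\alpha\ell)(1-h\ell)\ge1-3\ell$. □

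Thus continuity cannot be dropped from Theorem 3, and Algorithm 2 itself is a counterexample. The deblurring experiments in [19] use $\sigma=0.1$ and $\mu=0.01$. For a blur of norm one, they lie outside the hypothesis $\sigma L\le\mu$ of Remark 4 and Theorem 6.

## 7. Conclusions

On admissible classes, the worst-case value of adaptivity can be described exactly. Unrestricted rules are worth as much as random schedules, and bounded continuous rules as much as deterministic schedules. The time-invariant rules of Algorithm 4 are worth as much as constant parameters. Lower bounds for these simpler methods therefore extend to the corresponding self-adaptive methods, and guarantees proved with a linesearch extend to random schedules.

The schedules depend on the class, and in particular on a bound for $\|A\|$. They are obtained by an existence argument. The results do not limit the usefulness of adaptivity when such bounds are unknown, or on typical data. Relaxed algorithms based on subgradient projections have not been treated here.
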